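# PREDICTING ANALYTIC RANDOM FIELDS FROM RANDOMLY LOCATED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

This work finds the exact exponential rate at which the errors of optimal linear predictors tend to 0 for a class of analytic random fields on $\mathbb R^d$. The spectral density is bounded away from 0 on compact sets, and its logarithm is asymptotic to minus a norm. The field is observed without noise at $n$ independent sites having a bounded, compactly supported density. With probability 1, $n^{-1/d}$ times the logarithm of the prediction standard error converges, locally in $L^1$ and locally uniformly from above. The limit solves a complex Monge–Ampère equation whose right-hand side is the distribution of the sites. For prediction over a convex polytope or an ellipsoid, independent sites from an equilibrium distribution attain the best exponent of any design. For a product Cauchy covariance on a cube, a rectangular grid needs asymptotically at least $d!$ times as many observations to do as well. The exact rate is also found for a class of spectra with faster decay that includes the Gaussian covariance.

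*AMS subject classifications.* Primary 62M20; secondary 62M40, 32W20, 41A25.

*Key words and phrases.* Complex Monge–Ampère equation, fixed-domain asymptotics, inverse multiquadric, kriging, power function, spatial design.

## 1. Introduction.

Stein (1999) studied how the decay of a spectral density $f$ governs the errors of optimal linear prediction, or kriging, from dense observations. On an infinite lattice he treated two examples: algebraic decay, and $f(\omega)\asymp e^{-\alpha|\omega|}$. His results for uneven observations on a bounded set cover only the first, in one dimension. Exponential decay is the behavior of the widely used covariance functions $(\alpha^2+|x|^2)^{-\beta}$, called Cauchy, rational quadratic or inverse multiquadric. For these models, with scattered observations in two or more dimensions, even the leading term of the logarithm of the mean squared error appears to be unknown. This work finds that term for randomly located observations.

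An example on the line shows what kind of answer to expect. Let $K(x)=\operatorname{sech}\{\pi x/(2\alpha)\}$, whose spectral density is proportional to $\operatorname{sech}(\alpha\omega)$. Write $\sigma_n^2(x)$ for the kriging variance at $x$ given observations at $t_1,\dots,t_n$. Cauchy's determinant formula gives

$$\sigma_n^2(x)=\prod_{j=1}^n\tanh^2\frac{\pi(x-t_j)}{2\alpha}.$$

If the sites are drawn independently from a distribution $\mu$ with bounded density, then

$$\frac1n\log\sigma_n(x)\to\int\log\left|\tanh\frac{\pi(x-t)}{2\alpha}\right|\mu(dt). \tag{1.1}$$

For uniform sites with average spacing $\delta$, extending the integral to the whole line would give $\log\sigma_n^2\sim-\pi\alpha/\delta$. This is the logarithm of the spectral density at the Nyquist frequency. On a finite interval the exponent is smaller in magnitude at every point, and at the end of a long interval it is about half as large. Thus distant observations affect the leading term, and a calculation on an infinite lattice does not give it.

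The limit in (1.1) extends to the complex strip $|\operatorname{Im}z|<\alpha/2$, where it solves $\Delta u=2\pi\mu$ with boundary values 0. For $d\ge2$ no such product formula is available. Theorem 1 in Section 2 shows that, for exponentially decaying spectra and a bounded, compactly supported design density, $n^{-1/d}\log\sigma_n$ nevertheless converges. The limit solves the nonlinear equation

$$\left(\frac2\pi\right)^d\det\left(\frac{\partial^2u}{\partial z_j\partial\bar z_l}\right)=\mu \tag{1.2}$$

in a tube around $\mathbb R^d$ in $\mathbb C^d$, with boundary values 0. The spectral density enters only through the shape of the tube, which depends only on its high frequency behavior.

Section 3 applies this result to design on a convex polytope or ellipsoid. It identifies a distribution from which independent sampling attains the best possible exponent, and gives an example in which rectangular grids lose a factor of at least $d!$ in sample size. Theorem 1 is proven in Section 4. The Appendix treats spectra such as the Gaussian, for which every bounded, compactly supported design density gives the optimal leading term.

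The usual bounds for these models are stated in terms of the fill distance $h$ and have the form $e^{-c/h}$ with no sharp value of $c$ [Madych and Nelson (1992), Wendland (2005), Chapter 11]. For uniform sites in a cube they give $\exp\{-c(n/\log n)^{1/d}\}$. Rieger and Zwicknagl (2014) improve such bounds by oversampling near the boundary. Künsch, Agrell and Hamprecht (2005) obtain precise results on infinite lattices. In one dimension the role of potential theory is well known [Fisher and Micchelli (1980), Platte (2011)].

Two developments in complex analysis are closer to the present work. The first is the solution of Kolmogorov's problem on widths of classes of analytic functions, due to Zakharyuta and Nivoche; see Nivoche (2004) and Bandtlow and Nivoche (2022). It gives the best exponent attainable with arbitrary linear information, and the lower bound in Theorem 2(a) is a version of it. It does not describe the error of a given design. The second is the work of Berman (2017, 2019), who obtains solutions of Monge–Ampère equations as limits of averaged logarithms of random Vandermonde determinants. There the function space is finite dimensional and the number of points equals its dimension. Theorem 1 is an almost sure counterpart for conditional variances in an infinite-dimensional space.

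All results here concern noiseless observations and the leading term of the logarithm of the error. They do not address the finer question of whether ratios of mean squared errors under two models tend to 1, for which see Stein (1999) and Kirchner and Bolin (2022).

## 2. Observations at random sites.

Let $Z$ be a real, mean 0, weakly stationary field on $\mathbb R^d$ with covariance function $K(x)=\int e^{i\omega^Tx}f(\omega)\,d\omega$. Until the Appendix, assume there is a norm $N$ on $\mathbb R^d$ such that

$$f\text{ is bounded away from 0 on compact sets},\qquad \log f(\omega)\sim-N(\omega)\quad\text{as }|\omega|\to\infty. \tag{2.1}$$

For example, $(\alpha^2+|x|^2)^{-\beta}$ satisfies (2.1) with $N(\omega)=\alpha|\omega|$ for every $\beta>0$. Let $N^*$ be the dual norm, write $z=x+iy$, and set

$$T=\{z\in\mathbb C^d:N^*(y)<1/2\}.$$

Fix $a\ge2$ such that $|y_j|<a/2$ on $2T$ for all $j$. Then $|z_j+ia|>\max(|z_j|,1)$ on $2T$. A *convex body* is a compact convex set with nonempty interior. Integrals with no measure indicated are with respect to Lebesgue measure.

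Let $\mathscr H$ be the Hilbert space of functions

$$g(z)=\int e^{i\omega^Tz}V(\omega)f(\omega)\,d\omega,\qquad \|g\|_{\mathscr H}^2=\int|V|^2f<\infty.$$

They are holomorphic on $T$. For a domain $\Omega\subset\mathbb C^d$ and a bounded continuous real function $\psi$, let $\mathscr A(\Omega,\psi)$ be the space of holomorphic functions with finite squared norm $\int_\Omega|g|^2e^{-2\psi}$. Put $\mathscr A(\Omega)=\mathscr A(\Omega,0)$. For compact $E\subset T$ and $\lambda>1$,

$$\sup_E|g|\le C_E\|g\|_{\mathscr H},\qquad \|g\|_{\mathscr H}\le C_\lambda\|g\|_{\mathscr A(\lambda T)}. \tag{2.2}$$

The first bound is the Cauchy–Schwarz inequality. For the second, the Paley–Wiener theorem for tubes [Stein and Weiss (1971), Chapter III], applied on smaller tubes, represents $g\in\mathscr A(\lambda T)$ as $\int e^{i\omega^Tz}\hat g(\omega)\,d\omega$. Its squared norm is

$$(2\pi)^d\int|\hat g(\omega)|^2\int_{N^*(y)<\lambda/2}e^{-2\omega^Ty}\,dy\,d\omega,$$

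and the inner integral is at least $c/f(\omega)$ by (2.1).

If $\mathscr G$ is any of these spaces and $Y=\{\zeta_1,\dots,\zeta_m\}$ is a subset of its domain, define

$$\sigma_Y(z;\mathscr G)=\sup\{|g(z)|:\|g\|_{\mathscr G}\le1,\ g=0\text{ on }Y\},$$

$$\Lambda(Y;\mathscr G)=\sum_{j=1}^m\log\sigma_{\{\zeta_1,\dots,\zeta_{j-1}\}}(\zeta_j;\mathscr G).$$

The function $\sigma_Y$ decreases as $Y$ grows. Its square is the sum of the squared moduli of an orthonormal basis of the functions vanishing on $Y$. Hence $\log\sigma_Y$ is plurisubharmonic (psh), that is, upper semicontinuous and subharmonic on complex lines. Also, $e^{2\Lambda}$ is the Gram determinant of the evaluations at $Y$, so $\Lambda$ does not depend on the ordering. For real $Y$ and $x$, duality shows that $\sigma_Y^2(x;\mathscr H)$ is the kriging variance of $Z(x)$ given $Z$ on $Y$.

For smooth psh $u$, let $\mathcal M(u)$ be the measure whose density on $\mathbb C^d$ is the left-hand side of (1.2). The matrix there is the complex Hessian of $u$. In the usual notation, $\mathcal M(u)=(dd^cu)^d/d!$ with $dd^c=(i/\pi)\partial\bar\partial$. Bedford and Taylor (1982) extend $\mathcal M$ to locally bounded psh functions. We use the following facts. For the first three, see Guedj and Zeriahi [(2017), Chapter 3]. The fourth is from Nguyen (2020).

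**(M1)** $\mathcal M$ is weakly continuous under locally uniform limits and under locally bounded decreasing limits. It puts no mass on complex hypersurfaces. Moreover, $\mathcal M(su)=s^d\mathcal M(u)$ for $s>0$, and $\mathcal M(u+v)\ge\mathcal M(u)+\mathcal M(v)$.

**(M2)** If $u,v$ are bounded and psh on a bounded domain, $\liminf(u-v)\ge0$ at the boundary and $\mathcal M(u)\le\mathcal M(v)$, then $u\ge v$.

**(M3)** If $u\le v$, then $\mathcal M(u)\le\mathcal M(v)$ on the set $\{u=v\}$.

**(M4)** On a bounded, smooth, strongly convex domain, suppose $\mu\le\mathcal M(v)$ for a Hölder continuous psh $v$ vanishing on the boundary. Then $\mathcal M(u)=\mu$ has a psh solution that is continuous on the closure and vanishes on the boundary.

The map $z\mapsto(z_j/(z_j+ia))_{j\le d}$ takes $T$ biholomorphically onto a bounded domain. Thus (M2) also holds on $T$, with infinity counted as part of the boundary. Let $\mathscr U$ be the class of continuous psh functions $u\le0$ on $T$ for which $\{u\le-\varepsilon\}$ is compact for every $\varepsilon>0$. Measures on $\mathbb R^d$ are regarded as measures on $T$.

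**LEMMA 1.** *If $\mu$ has a bounded, compactly supported density on $\mathbb R^d$, there is exactly one $u_\mu\in\mathscr U$ with $\mathcal M(u_\mu)=\mu$.*

PROOF. Uniqueness follows from (M2). The function

$$\rho(z)=\max\Big\{2N^*(y)-1,\ \max_j\log|z_j/(z_j+ia)|\Big\}$$

is negative and belongs to $\mathscr U$. Smoothing each summand shows that $\mathcal M(\sum|y_j|)$ is $\pi^{-d}$ times Lebesgue measure on $\mathbb R^d$. Taking first $b$ and then $b'$ large, we find that

$$v=\max\Big\{b\Big(\sum|y_j|-da\Big),\ b'\rho\Big\}\in\mathscr U$$

equals its first entry near the support of $\mu$ and satisfies $\mathcal M(v)\ge\mu$.

Exhaust $T$ by relatively compact, smooth, strongly convex domains $\Omega_l$ containing this support. Replacing $\rho$ by a convex defining function of $\Omega_l$ verifies the hypothesis of (M4), so there is a solution $v_l$ on $\Omega_l$. By (M2), $v\le v_l\le0$ and, for $l'>l$,

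$$v_l-\sup_{\partial\Omega_l}|v|\le v_{l'}\le v_l\quad\text{on }\Omega_l.$$

Hence $v_l$ converges locally uniformly to a member of $\mathscr U$, which is a solution by (M1). □

**THEOREM 1.** *Suppose $f$ satisfies (2.1). Let $t_1,t_2,\dots$ be independent of each other and of $Z$, with a common distribution $\mu$ that has a bounded, compactly supported density. Given the sites, let $\sigma_n^2(x)$ be the kriging variance based on $Z(t_1),\dots,Z(t_n)$, and let $\Sigma_n$ be the covariance matrix of these observations. Put $u_n=n^{-1/d}\log\sigma_n$. Then, with probability 1, for every convex body $D\subset\mathbb R^d$,*

$$\int_D|u_n-u_\mu|\,dx\to0\qquad\text{and}\qquad\max_D\,(u_n-u_\mu)\to0. \tag{2.3}$$

*Furthermore, with probability 1,*

$$n^{-1-1/d}\log\det\Sigma_n\to\frac{2d}{d+1}\int u_\mu\,d\mu. \tag{2.4}$$

Let us consider what this says. Convergence cannot be uniform from below, since $\sigma_n$ vanishes at the sites. However, (2.3) and Jensen's inequality on small cubes in $D$ give

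$$\log\max_D\sigma_n^2\ \sim\ \log\int_D\sigma_n^2\ \sim\ 2n^{1/d}\max_Du_\mu. \tag{2.5}$$

The set $D$ need not meet the support of $\mu$, so extrapolation is included. Since $\sigma_n$ is also the worst-case error of kernel interpolation over the unit ball of $\mathscr H$, (2.5) gives the sharp exponent for inverse multiquadric interpolation at random sites.

The equation has a spectral interpretation. If $B$ is a convex body of frequencies, then $\mathcal M(\max_{\omega\in B}\omega^Ty)$ is $\operatorname{vol}(B)/(2\pi)^d$ times Lebesgue measure on $\mathbb R^d$. This is the number of degrees of freedom per unit volume of a field with spectrum $B$. So (1.2) can be read as matching the density of the sites to the volume of the frequencies they resolve locally. The shape of that set of frequencies is determined by the global problem.

The proof uses no property of $\mathscr H$ other than (2.2), which also holds for the covariance $K+1$. The ordinary kriging standard error is the supremum of $|g(x)+c|$ over $\|g\|_{\mathscr H}\le1$ and constants $c$ such that $g+c$ vanishes at the sites. This constraint forces $|c|^2\le K(0)$. The ordinary kriging variance therefore lies between $\sigma_n^2$ and $1+K(0)$ times the simple kriging variance under $K+1$, and it too satisfies (2.3).

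We close this section with two tools. The first explains the operator $\mathcal M$: it counts holomorphic functions per unit volume. The result and its proof are standard [Tian (1990), Berman (2004)].

**LEMMA 2.** *Let $\psi$ be smooth and bounded on $\Omega$. For $k\ge0$, put $B_k=e^{-2k\psi}\sigma_\varnothing^2(\cdot\,;\mathscr A(\Omega,k\psi))$.*

(a) *On each compact set, $B_k\le C(1+k)^d$. If $H$ is positive semidefinite and dominates the complex Hessian of $\psi$ at $z$, then*

$$\limsup_{k\to\infty}k^{-d}B_k(z)\le(2/\pi)^d\det H.$$

(b) *If $\Omega$ is convex and the complex Hessian is at least $cI$ throughout $\Omega$ for some $c>0$, then $k^{-d}B_k$ converges pointwise to the density of $\mathcal M(\psi)$.*

PROOF. Write $H(\zeta)$ for the Hermitian form of $H$. Given $\varepsilon>0$, Taylor's theorem gives $r>0$ and a holomorphic quadratic $q$ with $q(0)=0$ such that

$$\psi(z+\zeta)\le\psi(z)+\operatorname{Re}q(\zeta)+H(\zeta)+\varepsilon|\zeta|^2,\qquad|\zeta|<r.$$

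Averaging $|g(z+\zeta)e^{-kq(\zeta)}|^2$ over the circles $e^{i\theta}\zeta$ yields

$$|g(z)|^2e^{-2k\psi(z)}\int_{|\zeta|<r}e^{-2k\{H(\zeta)+\varepsilon|\zeta|^2\}}\le\int_{|z'-z|<r}|g|^2e^{-2k\psi}. \tag{2.6}$$

The integral on the left is asymptotic to $(\pi/2k)^d/\det(H+\varepsilon I)$. This proves (a), the uniform bound following with $H=CI$ and $r$ fixed.

For (b), let $H$ be the complex Hessian at $z$. Take a smooth $0\le\chi\le1$ equal to 1 on the unit ball and supported in the ball of radius 2. For fixed $L\ge1$, put

$$g_0(z+\zeta)=\chi(k^{1/2}\zeta/L)e^{k\psi(z)+kq(\zeta)}.$$

In the weighted norm, for large $k$,

$$\|g_0\|^2\le\{1+o(1)\}(\pi/2k)^d/\det H,\qquad\|\bar\partial g_0\|^2\le Ck^{1-d}e^{-c'L^2}.$$

Hörmander's estimate [(1990), Lemma 4.4.1] gives $v$ with $\bar\partial v=\bar\partial g_0$ and $\|v\|^2\le Ck^{-1}\|\bar\partial g_0\|^2$. Since $v$ is holomorphic within $k^{-1/2}$ of $z$, (2.6) gives $|v(z)|^2e^{-2k\psi(z)}\le Ce^{-c'L^2}$. Use the holomorphic function $g_0-v$ to bound $B_k(z)$ from below, and let $k$ and then $L$ tend to infinity. □

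**LEMMA 3.** *Extend $u\in\mathscr U$ by 0 outside $T$. Let $\varepsilon>0$, and suppose $\mathcal M(u)(U_l)>c_l$ for finitely many open sets $U_l\subset T$. Then there are $\lambda\in(1,2)$ and a smooth $w$ on $\Omega=\lambda T$ that satisfies the conditions of Lemma 2(b), with $|w-u|\le\varepsilon$ on $\Omega$ and $\mathcal M(w)(U_l)>c_l$ for all $l$.*

PROOF. The extension is continuous and vanishes at infinity. Mollify $u(z/(1+2\tau))$ over a ball contained in $\tau T$, and add $\tau|y|^2$. On $(1+\tau)T$ the result has complex Hessian at least $\tau I/2$, and its uniform distance from $u$ tends to 0 with $\tau$. Now apply (M1). □

## 3. Optimal designs.

Let $R\subset\mathbb R^d$ be a convex body that is a polytope or an ellipsoid. Its relative extremal function is

$$u_R=\sup\{v:v\text{ is psh on }T,\ v\le0,\ v\le-1\text{ on }R\}.$$

As shown below, $u_R\in\mathscr U$, and $\mathcal M(u_R)$ is carried by $R$ and has a density there. Put $\kappa=\mathcal M(u_R)(R)$, and call $\mu_R=\mathcal M(u_R)/\kappa$ the equilibrium distribution.

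**THEOREM 2.** *Suppose $f$ satisfies (2.1) and $R$ is as above.*

(a) *For any sequence of $n$-point designs in $\mathbb R^d$,*

$$\liminf n^{-1/d}\log\int_R\sigma_n^2\ge-2\kappa^{-1/d}.$$

(b) *For independent sites drawn from $\mu_R$, with probability 1,*

$$\log\max_R\sigma_n^2\sim\log\int_R\sigma_n^2\sim-2(n/\kappa)^{1/d}.$$

(c) *If $\mu\ne\mu_R$ is a distribution on $R$ with bounded density, then $\max_Ru_\mu>-\kappa^{-1/d}$. Thus independent sites from $\mu$ give a strictly worse exponent.*

Suppose $d=1$, $N(\omega)=\alpha|\omega|$ and $R=[-b,b]$. Denote $\kappa$ and $\mu_R$ in this case by $\kappa_1$ and $\mu_1$. Mapping the strip to the disc by $\tanh\{\pi z/(2\alpha)\}$ reduces the problem to the classical one of an interval in a disc. The density of $\mu_1$ is then found to be proportional to

$$\big[\sinh\{\pi(b-x)/\alpha\}\sinh\{\pi(b+x)/\alpha\}\big]^{-1/2}.$$

This gives an explicit example in every dimension. By a *grid* we mean any product of $d$ finite subsets of the line, evenly spaced or not.

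**COROLLARY 1.** *Let $K(x)=\prod_j(\alpha^2+x_j^2)^{-1}$ and $R=[-b,b]^d$. Independent sites from $\mu_1\times\cdots\times\mu_1$ give, with probability 1,*

$$\log\int_R\sigma_n^2\sim-2(d!\,n)^{1/d}/\kappa_1,$$

*whereas grids with $n$ points satisfy*

$$\log\int_R\sigma_n^2\ge-\{2+o(1)\}n^{1/d}/\kappa_1.$$

For this model, a grid needs asymptotically at least twice as many observations as the random design in the plane, and six times as many in three dimensions. A grid made from quantiles of $\mu_1$ has the same limiting empirical distribution as the random design. So, for $d\ge2$, that distribution alone does not determine the exponent. Note also that, by Theorem 2(c), uniformly distributed sites are not optimal here.

PROOF OF THEOREM 2. We first establish the properties of $u_R$, using a comparison with $\sum|y_j|$ as in Bedford and Taylor (1986). Suppose a small box $\prod I_j\subset R$ lies inside a product of discs contained in $T$. Let $h_j$ be continuous on the closed $j$th disc, harmonic off $I_j$, equal to 0 on $I_j$ and equal to 1 on the circle. The maximum principle in each variable gives

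$$u_R(z)+1\le\sum_jh_j(z_j). \tag{3.1}$$

After a real affine change of coordinates, any point of $R$ belongs to such a box. Hence the upper semicontinuous regularization of $u_R$ equals $-1$ on $R$. Since $T$ has the bounded psh exhaustion $\rho$, it follows that $u_R\in\mathscr U$ and that $\mathcal M(u_R)$ vanishes off $R$ [Klimek (1991), Sections 4.5 and 4.6].

The function $2N^*(y)-1$ competes in the definition of $u_R$. With (3.1), this shows that, near each interior point of $R$,

$$c\sum|y_j|\le u_R+1\le C\sum|y_j|.$$

By (M3), $\mathcal M(u_R)$ lies locally between two positive multiples of Lebesgue measure in the interior of $R$. The boundary of $R$ lies in a complex hypersurface and has no mass. Thus $\mu_R$ has a density and its support is $R$.

For (a), let $X$ be the design and $k=n^{1/d}$. Fix $s>\kappa^{-1/d}$ and $\eta\in(0,1)$, and put $U=\{u_R<-1+\eta\}$. Lemma 3 gives $\Omega$ and $w$ with $|w-su_R|\le\eta$ and $\mathcal M(w)(U)>1$. The functions vanishing on $X$ have codimension at most $n$, so Lemma 2 gives

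$$\int_U\sigma_X^2(\cdot\,;\mathscr A(\Omega,kw))e^{-2kw}\ge\int_UB_k-n\to\infty.$$

For large $n$, some $g$ of unit weighted norm therefore vanishes on $X$ and has $|g|\ge e^{kw}\ge e^{-k(s+\eta)}$ at a point of $U$.

Now $\|g\|_{\mathscr A(\Omega)}\le e^{k\eta}$. By (2.2) and the submean inequality, $G=g/(Ce^{k\eta})$ satisfies $\|G\|_{\mathscr H}\le1$ and $|G|\le1$ on $T$ for a suitable $C$. Let $m=\max_R|G|$. The definition of $u_R$ implies $|G|\le m^{1-\eta}$ on $U$, so

$$m^{1-\eta}\ge C^{-1}e^{-k(s+2\eta)}.$$

Cauchy's estimate bounds the gradient of $G$ on $R$ by $C_\eta m^{1-\eta}$. Hence $|G|\ge m/2$ on a subset of $R$ of volume at least $c_\eta m^{d\eta}$. Since $\sigma_n\ge|G|$, we get $\int_R\sigma_n^2\ge c_\eta m^{2+d\eta}/4$. Letting $\eta\downarrow0$ and $s\downarrow\kappa^{-1/d}$ proves (a).

For (b), put $v=\kappa^{-1/d}u_R$, so that $\mathcal M(v)=\mu_R$. Truncate the density of $\mu_R$ at height $M$, without renormalizing, and let $v_M$ be the solution given by Lemma 1. By (M2), $v_M$ decreases in $M$ and $v_M\ge v$. Its limit is $v$ by (M1) and (M2), and Dini's theorem makes the convergence uniform on $R$. Independent thinning of the sites produces a sample from the normalized truncated density. Theorem 1 for that sample gives

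$$\limsup n^{-1/d}\log\max_R\sigma_n\le\max_Rv_M.$$

Let $M\to\infty$ and use (a).

For (c), suppose $u=u_\mu$ satisfies $\max_Ru\le-\kappa^{-1/d}$. Then $u\le v$ by the definition of $u_R$. Both $\mathcal M(u)$ and $\mathcal M(v)$ are probability measures on $R$, where $v$ is constant. Integration by parts is valid for bounded psh functions with boundary values 0 and finite Monge–Ampère mass [Cegrell (2004)], and gives

$$0=\int v\{(dd^cu)^d-(dd^cv)^d\}=\sum_{j=0}^{d-1}\int(u-v)(dd^cu)^j\wedge(dd^cv)^{d-j}.$$

No term is positive, so the term with $j=0$ vanishes and $u=v$ on $R$. By (M3), $\mu\le\mu_R$, and hence $\mu=\mu_R$. □

PROOF OF COROLLARY 1. Here $N(\omega)=\alpha\sum|\omega_j|$ and $T$ is a product of strips. For a product set in a product domain, $(dd^cu_R)^d$ is the product of the corresponding measures for the factors [Błocki (2000)]. Thus $\mu_R=\mu_1\times\cdots\times\mu_1$ and $\kappa=\kappa_1^d/d!$, and Theorem 2(b) gives the first claim.

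On a grid with $n$ points, some coordinate takes at most $n^{1/d}$ values. Suppose $Z$ were observed on all of the corresponding hyperplanes. Since $K$ is a product, the remaining variance would be a constant times the one-dimensional kriging variance for those values. Apply Theorem 2(a) with $d=1$. □

## 4. Proof of Theorem 1.

The main step is Lemma 6, a lower bound on $\sigma_n$. We start from a set of complex points with a large Gram determinant and exchange them one at a time for random real points. Lemma 7 is an upper bound on the Gram determinant of an arbitrary set. Together they show that a random sample nearly maximizes a weighted determinant. If $\sigma_n$ were too large anywhere, adding points there would exceed the maximum.

For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients.

**LEMMA 4.** *Let $D$ be a convex body in $\mathbb R^d$ or in $\mathbb C^d$, with the corresponding Lebesgue measure.*

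(a) *There are $c,C>0$ such that $\int_D|P|^{-c/q}\le C$ whenever $q\ge1$, $\|P\|=1$ and $P$ has degree at most $q$ in each variable.*

(b) *For each finite $Y\subset T$ there is a holomorphic $p_Y$ on $2T$, not depending on $D$, such that $|p_Y|\le1$, $p_Y=0$ on $Y$ and, if $D\subset T$,*

$$\int_D(\log|p_Y|)^2\le C_D|Y|^{2/d}.$$

PROOF. Chebyshev's bound on the growth of polynomials, in each variable, gives $\max_D|P|\ge e^{-Cq}$. The Remez inequality of Brudnyi and Ganzburg (1973), applied to $|P|^2$, bounds the volume of $\{|P|\le\varepsilon\max_D|P|\}$ in $D$ by $C\varepsilon^{1/(dq)}$. Integrating gives (a).

For (b), take $p_\varnothing=1$. Otherwise let $q=\lfloor|Y|^{1/d}\rfloor$. Since $(q+1)^d>|Y|$, some $P$ as in (a) vanishes on $Y$. Set

$$p_Y(z)=(q+1)^{-d}P(z)\prod_j(z_j+ia)^{-q}.$$

The choice of $a$ gives $|p_Y|\le1$, and (a) gives the integral bound. □

Multiplying by $p_Y$ shows that, for $\Omega\subset2T$,

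$$\sigma_{X\cup Y}(z;\mathscr A(\Omega))\ge|p_Y(z)|\,\sigma_X(z;\mathscr A(\Omega)). \tag{4.1}$$

The function $\sigma_\varnothing(\cdot\,;\mathscr A(2T))$ is a positive constant on $\mathbb R^d$. So for any $n$-point set $X\subset\mathbb R^d$ and any real convex body $D$,

$$\int_D\big\{n^{-1/d}\log\sigma_X(x;\mathscr G)\big\}_-^2\,dx\le C_D, \tag{4.2}$$

where the subscript denotes the negative part. This holds for $\mathscr G=\mathscr A(\lambda T)$, uniformly in $1\le\lambda\le2$, and for $\mathscr G=\mathscr H$ by (2.2).

The next lemma says that a random point of a real cube is nearly as good as any nearby complex point.

**LEMMA 5.** *For each $\eta\in(0,1)$ there is $L>1$ such that, if $\phi\le0$ is psh on $\{\max_j|z_j|<L\}$, then*

$$(1-\eta)\int_{[-1/2,1/2]^d}\phi(x)\,dx\ge\phi(z)\qquad\text{whenever }\max_j|z_j|\le1.$$

PROOF. It suffices to treat $d=1$ and apply that case in each variable with a smaller $\eta$. We may assume $\phi\not\equiv-\infty$. By the Riesz decomposition, $-\phi$ is a nonnegative harmonic function plus a positive mixture of the Green functions

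$$G(z,\zeta)=\log\left|\frac{L^2-\bar\zeta z}{L(z-\zeta)}\right|.$$

We show that, for each of these, the average over the interval is at most $(1-\eta)^{-1}$ times the value at $z$.

Fix $L'>1$ with $\{(L'+1)/(L'-1)\}^2\le(1-\eta)^{-1}$, and take $L\ge2L'$. Harnack's inequality on the disc of radius $L'$ handles the harmonic part and all $|\zeta|\ge L'$. For $|\zeta|<L'$, we have

$$G(z,\zeta)\ge\log L-C,\qquad\int_{-1/2}^{1/2}G(x,\zeta)\,dx\le\log L+C,$$

with $C$ depending only on $L'$. Take $L$ large. □

From now on, write $u=u_\mu$ and $X_n=\{t_1,\dots,t_n\}$.

**LEMMA 6.** *Under the conditions of Theorem 1, $\int(u-u_n)_+\,d\mu\to0$ with probability 1.*

PROOF. Fix $\eta\in(0,1/8)$ and put $k=n^{1/d}$. Constants $C$ in this proof do not depend on $\eta$ or $n$. Those implied by $O(\cdot)$ may depend on $\eta$.

Take $L$ from Lemma 5. Tile $\mathbb R^d$ by cubes of side $r\le1$, and let $Q_l$ be the finitely many open cubes with $\pi_l=\mu(Q_l)>0$. Let $\nu_l$ be the uniform distribution on $Q_l$, and put

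$$\bar\mu=\sum_l\pi_l\nu_l,\qquad U_l=Q_l+i(-r/2,r/2)^d.$$

Let $\Pi_l$ be the closed polydisc of radius $Lr$ with the same center as $Q_l$. Choose $r$ so small that each $\Pi_l$ lies in $T$, the oscillation of $u$ on each $\Pi_l$ is at most $\eta^2$, and the densities of $\mu$ and $\bar\mu$ are within $\eta$ in $L^1$. The density of $\bar\mu$ has the same upper bound as that of $\mu$.

By Lemma 3, choose $\Omega$ and $w$ with

$$|w-u|\le\eta^2,\qquad\mathcal M(w)(U_l)>(1-\eta)\pi_l.$$

Define $B_k$ from $w$ as in Lemma 2, and let $b_k=O(n)$ be the larger of 1 and its maximum on $\bigcup\Pi_l$. For finite $Y\subset\bigcup\Pi_l$, put

$$h_Y=\log\sigma_Y(\cdot\,;\mathscr A(\Omega,kw))-kw-\tfrac12\log b_k,$$

$$J(Y)=\Lambda(Y;\mathscr A(\Omega,kw))-k\sum_{z\in Y}w(z)-\tfrac12|Y|\log b_k.$$

On $\bigcup\Pi_l$, the function $h_Y$ is nonpositive and decreases as $Y$ grows. For $z\notin Y$,

$$J(Y\cup\{z\})=J(Y)+h_Y(z). \tag{4.3}$$

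In particular, $J\le0$ and removing points increases $J$.

*A complex configuration.* We claim that, for large $n$, there is a set $Y^*\subset U=\bigcup U_l$ with exactly $m_l=\lfloor(1-\eta)\pi_ln\rfloor$ points in each $U_l$ and

$$J(Y^*)\ge-O(n\log n). \tag{4.4}$$

The orthogonal projection of $L^2(\Omega)$ onto $e^{-kw}\mathscr A(\Omega,kw)$ has a continuous kernel, so it defines a determinantal point process [Hough, Krishnapur, Peres and Virág (2006)]. Its correlation functions are $\varrho(Y)=b_k^{|Y|}e^{2J(Y)}$, its intensity is $B_k$, and the variance of any count is at most its mean.

Let $\Xi$ be the set of its points in $U$. By Lemma 2 and Chebyshev's inequality, with probability tending to 1, $|\Xi\cap U_l|\ge m_l$ for all $l$ and $|\Xi|=O(n)$. Moreover, $\Pr\{\varrho(\Xi)<s\}$ is at most the expected number of subsets $Y\subset\Xi$ with $\varrho(Y)<s$, which is

$$\sum_{m\ge0}\frac1{m!}\int_{U^m}\varrho\,1\{\varrho<s\}\le se^{\operatorname{vol}(U)}.$$

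Taking $s=e^{-\operatorname{vol}(U)}/2$, we find a realization with these counts and $J(\Xi)\ge-O(n\log n)$. Discarding the surplus points gives (4.4).

*Exchanging the points.* Apply Lemma 5, rescaled to $\Pi_l$, to the psh function

$$\phi=h_Y+k\big(w-\max_{\Pi_l}w\big).$$

It satisfies $h_Y-3\eta^2k\le\phi\le h_Y\le0$. Hence, for every $Y$ and every $z\in U_l$,

$$(1-\eta)\int h_Y\,d\nu_l\ge h_Y(z)-3\eta^2k. \tag{4.5}$$

Go through the points of $Y^*$ in turn, making independent choices. A point in $U_l$ is deleted with probability $\eta$ and is otherwise replaced by a draw from $\nu_l$. Apply (4.3) and (4.5) with $Y$ the other current points. Each step lowers the expectation of $J$ by at most $3\eta^2k$. There are at most $n$ steps, so the final set $Y'$ satisfies, for large $n$,

$$EJ(Y')\ge-4\eta^2kn. \tag{4.6}$$

The number of points of $Y'$ in $Q_l$ is binomial with parameters $m_l$ and $1-\eta$. Given the counts, the points are independent and uniform in their cubes. Put

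$$n_l=\lfloor(1-4\eta)\pi_ln\rfloor,\qquad n_l'=\lceil\eta\pi_ln\rceil.$$

For large $n$, with probability at least $1/2$, every count is at least $n_l+n_l'$. On this event $Y'$ contains independent samples $S$ and $S'$ with $n_l$ and $n_l'$ uniform points in $Q_l$. By (4.3) and monotonicity, $J(Y')\le\sum_{x\in S'}h_S(x)$. Since $J\le0$ in all cases,

$$EJ(Y')\le\tfrac12\eta n\,E\int h_S\,d\bar\mu.$$

Comparing with (4.6) gives $E\int|h_S|\,d\bar\mu\le8\eta k$.

For finite $X\subset\mathbb R^d$, define

$$\Phi(X)=\int\big\{u-k^{-1}\log\sigma_X(\cdot\,;\mathscr A(\Omega))\big\}_+\,d\bar\mu.$$

Because $w\le\eta^2$ on $\Omega$, $w\ge u-\eta^2$ and $b_k\ge1$,

$$k^{-1}\log\sigma_S(\cdot\,;\mathscr A(\Omega))\ge u+k^{-1}h_S-2\eta^2.$$

Therefore $E\Phi(S)\le10\eta$, and $\Pr\{\Phi(S)\le40\eta\}\ge3/4$.

*Passing to the actual sites.* By (4.1) and Lemma 4(b), any finite real sets $X,X'$ satisfy

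$$\Phi(X)\le\Phi(X')+C(|X\setminus X'|/n)^{1/d}. \tag{4.7}$$

Couple the sites with an i.i.d. sequence from $\bar\mu$, independently from term to term, so that corresponding terms differ with probability at most $\eta/2$. Realize $S$ by taking, for each $l$, the first $n_l$ terms of the latter sequence that fall in $Q_l$. Then $|X_n\setminus S|\le6\eta n$ with probability tending to 1. So, for large $n$,

$$\Pr\{\Phi(X_n)\le C\eta^{1/d}\}\ge1/2.$$

In a product of $n$ probability spaces, a random point can be moved into a given set of probability at least $1/2$ by changing at most $\eta n$ coordinates, except with probability $2e^{-\eta^2n/2}$ or less [McDiarmid (1989)]. Thus (4.7) and the Borel–Cantelli lemma give $\limsup\Phi(X_n)\le C\eta^{1/d}$ almost surely.

The densities of $\mu$ and $\bar\mu$ are within $C\eta^{1/2}$ in $L^2$. By (4.2), replacing $\bar\mu$ by $\mu$ in $\Phi(X_n)$ costs at most $C\eta^{1/2}$. By (2.2), replacing $\mathscr A(\Omega)$ by $\mathscr H$ costs $O(1/k)$. Let $\eta\downarrow0$ along a sequence. □

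The proof of the next lemma differentiates a Gram determinant along a family of weights, a device used by Berman and Boucksom (2010).

**LEMMA 7.** *Given a compact $E\subset T$ and $\varepsilon>0$, there is a domain $\Omega\supset E$, relatively compact in $T$, such that for all large $k$ and all $Y\subset E$ with $|Y|\le2k^d$,*

$$\Lambda(Y;\mathscr A(\Omega))-k\sum_{z\in Y}u(z)\le k^{d+1}\left\{\frac1{d+1}\int|u|\,d\mu+\varepsilon\right\}.$$

PROOF. Let $\tau=\varepsilon/10$, and take $\Omega$ containing $E$ and $\{u\le-\tau\}$. Mollify $\min(s+3\tau,0)$ symmetrically at radius $\tau$. This gives a smooth concave $\theta\le0$ with $0\le\theta'\le1$, $\theta(s)=0$ for $s\ge-2\tau$, and $s\le\theta(s)\le s+3\tau$ for $s\le0$.

The function $\theta(u)$ is continuous with compact support in $\Omega$. By (M1), a sufficiently fine radial mollification $w$ of $u$ satisfies $u\le w\le u+\tau$ on $\Omega$ and

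$$\int|\theta(u)|\,d\mathcal M(w)\le\int|u|\,d\mu+\tau.$$

Put $\psi=\theta(w)$. Then $\theta(u)\le\psi\le\min(0,u+4\tau)$, so $\psi$ has compact support in $\Omega$. By concavity of $\theta$, its complex Hessian is dominated by that of $w$. Define $B_s$ from $\psi$. Lemma 2(a) and the reverse Fatou lemma give

$$\limsup_{s\to\infty}s^{-d}\int|\psi|B_s\le\int|u|\,d\mu+\tau. \tag{4.8}$$

Write $Y=\{\zeta_1,\dots,\zeta_m\}$. Let $W$ be the span of the reproducing kernels of $\mathscr A(\Omega)$ at these points. It has dimension $m$ because $\mathscr A(\Omega)$ contains the polynomials. Let $e_1^s,\dots,e_m^s$ be an orthonormal basis of $W$ in the norm of $\mathscr A(\Omega,s\psi)$, and let $\Gamma_s$ be the Gram matrix of $e_1^0,\dots,e_m^0$ in that norm. Then $\Gamma_0=I$ and

$$\frac d{ds}\log\det\Gamma_s=2\int|\psi|\sum_l|e_l^s|^2e^{-2s\psi}\le2\int|\psi|B_s.$$

A change of basis and Hadamard's inequality yield

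$$e^{2\Lambda(Y;\mathscr A(\Omega))}=|\det e_l^0(\zeta_j)|^2=\det\Gamma_k\,|\det e_l^k(\zeta_j)|^2\le\det\Gamma_k\prod_jB_k(\zeta_j)e^{2k\psi(\zeta_j)}.$$

Consequently, uniformly in $Y$,

$$\Lambda(Y;\mathscr A(\Omega))\le\int_0^k\!\!\int|\psi|B_s\,ds+k\sum_ju(\zeta_j)+8\tau k^{d+1}+O(k^d\log k).$$

The lemma follows from (4.8). □

PROOF OF THEOREM 1. Put $k=n^{1/d}$ and $\xi_j=(u-u_j)_+(t_{j+1})$. By Lemma 6, the conditional mean of $\xi_j$ given $t_1,\dots,t_j$ tends to 0 almost surely. By (4.2), the second moments are bounded. The strong law for martingale differences gives $n^{-1}\sum_{j<n}\xi_j\to0$. Hence, almost surely,

$$\Lambda(X_n;\mathscr H)\ge O(1)+\sum_{j<n}j^{1/d}u(t_{j+1})-k\sum_{j<n}\xi_j=k^{d+1}\left\{\frac d{d+1}\int u\,d\mu+o(1)\right\}.$$

Since $n^{-1}\sum_{j\le n}u(t_j)\to\int u\,d\mu$, this says that

$$\Lambda(X_n;\mathscr H)-k\sum_{j\le n}u(t_j)\ge k^{d+1}\left\{\frac1{d+1}\int|u|\,d\mu-o(1)\right\}. \tag{4.9}$$

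If $\Omega$ is relatively compact in $T$ and contains the support of $\mu$, then (2.2) gives

$$\sigma_Y(\cdot\,;\mathscr H)\le C_\Omega\,\sigma_Y(\cdot\,;\mathscr A(\Omega)),\qquad\Lambda(X_n;\mathscr H)\le\Lambda(X_n;\mathscr A(\Omega))+O(n). \tag{4.10}$$

Lemma 7 now supplies the reverse of (4.9). As $\log\det\Sigma_n=2\Lambda(X_n;\mathscr H)$, this proves (2.4).

Next we show that (4.9) implies

$$\limsup\max_D\,(u_n-u)\le0. \tag{4.11}$$

We may take $D$ to be a cube containing the support of $\mu$. Suppose that, for some $\varepsilon>0$ and infinitely many $n$, there is $x\in D$ with $u_n(x)\ge u(x)+4\varepsilon$. Choose $r$ so that the closed complex $r$-neighborhood $E$ of $D$ lies in $T$, and $u$ varies by at most $\varepsilon$ on each ball of radius $r$ centered in $D$.

Extend $u_n$ to $T$ as the psh function $k^{-1}\log\sigma_{X_n}(\cdot\,;\mathscr H)$. The average of $u_n-u$ over the complex ball of radius $r$ about $x$ is at least $3\varepsilon$. By Lemma 4(b) on $E$, there is $\delta\in(0,1)$, independent of $n$ and $x$, such that the average of $\log|p_Y|$ over this ball is at least $-\varepsilon k$ whenever $|Y|\le\delta n$.

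Take $\Omega$ from Lemma 7 with $\varepsilon\delta/2$ in place of $\varepsilon$. By (4.1) and (4.10), for large $n$ and every $Y\subset E$ with $|Y|\le\delta n$, the ball contains a point $z$ with

$$\log\sigma_{X_n\cup Y}(z;\mathscr A(\Omega))\ge k\{u(z)+\varepsilon\}.$$

Add $\lfloor\delta n\rfloor$ such points to $X_n$ in succession. This increases $\Lambda(\cdot\,;\mathscr A(\Omega))-k\sum u$ by at least $\varepsilon k\lfloor\delta n\rfloor$. Together with (4.9) and (4.10), this contradicts Lemma 7. So (4.11) holds.

It remains to extend the lower bound of Lemma 6 to all of $D$. Let $\nu$ be uniform on $D$ and let $s>0$. Insert independent draws from $\nu$ at random positions in $t_1,t_2,\dots$ to obtain an i.i.d. sequence from $(\mu+s\nu)/(1+s)$. The position of $t_n$ in it is almost surely asymptotic to $(1+s)n$. Extra observations only decrease the variance. So Lemma 6 for the enlarged sequence, with the homogeneity of $\mathcal M$, gives

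$$\int_D(u_{\mu+s\nu}-u_n)_+\,dx\to0.$$

By (M1) and (M2), $u_{\mu+s\nu}\ge u+s^{1/d}u_\nu$. Letting $s\downarrow0$ along a sequence gives $\int_D(u-u_n)_+\,dx\to0$ almost surely. This and (4.11), for a sequence of cubes increasing to $\mathbb R^d$, prove (2.3) for every convex body. □

## APPENDIX

When $f$ decays faster than exponentially, the tube becomes all of $\mathbb C^d$. For the following class, the leading term then depends neither on the design density nor on the region of prediction. Yarotsky (2013) gives sharp results for the Gaussian kernel on the line.

**THEOREM 3.** *Suppose $c\exp(-C|\omega|^\beta)\le f(\omega)\le C\exp(-c|\omega|^\beta)$ for some $\beta>1$ and positive $c,C$. Let the sites be as in Theorem 1, and let $R\subset\mathbb R^d$ be a convex body. With probability 1,*

$$\log\max_R\sigma_n^2\sim\log\int_R\sigma_n^2\sim-\frac2d\left(1-\frac1\beta\right)(d!\,n)^{1/d}\log n. \tag{A.1}$$

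*For every sequence of $n$-point designs, $\log\int_R\sigma_n^2$ is at least $1+o(1)$ times the right-hand side. For grids, this lower bound holds with $d!\,n$ replaced by $n$.*

For the Gaussian covariance $\beta=2$, and the right-hand side is $-d^{-1}(d!\,n)^{1/d}\log n$.

PROOF. Suppose a polynomial $P$ of total degree at most $q$, with $\|P\|=1$, vanishes at the sites. Put $\theta=q^{1/\beta-1}$ and

$$g(x)=P(x)\prod_j\left(\frac{\sin\theta x_j}{\theta x_j}\right)^{q+1}.$$

Its $L^2$ norm is at most $e^{Cq}\theta^{-q}$. Its Fourier transform is supported where $|\omega|\le Cq^{1/\beta}$, and there $f\ge e^{-Cq}$. Hence $\|g\|_{\mathscr H}\le e^{Cq}\theta^{-q}$. For large $q$, Lemma 4(a) and Jensen's inequality give $\int_R|g|^2\ge e^{-Cq}$. Thus

$$\log\int_R\sigma_n^2\ge-2(1-1/\beta)q\log q-Cq.$$

For any design, we can take the least $q$ with $\binom{q+d}{d}>n$, which is asymptotic to $(d!\,n)^{1/d}$. For a grid, a polynomial in one coordinate allows $q=\lfloor n^{1/d}\rfloor$. This proves both lower bounds.

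For the upper bound, let $q$ be the largest integer with $m=\binom{q+d}{d}\le n$. Let $A$ be the $m\times m$ matrix that maps the coefficients of a polynomial of total degree at most $q$ to its values at $t_1,\dots,t_m$. The distance of row $j$ from the span of the earlier rows is at least $|P_j(t_j)|$, where $\|P_j\|=1$ and $P_j$ depends only on the earlier sites. Successive conditioning and Lemma 4(a) give $E|\det A|^{-c/q}\le C^m$. By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large $q$,

$$|\det A|\ge e^{-Cqm}. \tag{A.2}$$

Fix $\varepsilon\in(0,1)$ and put $l=\lfloor(1-\varepsilon)q\rfloor$. Let $P$ have total degree at most $l$ and $\|P\|=1$, and set $\gamma=\max_{j\le m}|P(t_j)|$. For $Q$ of total degree at most $q-l$,

$$\|PQ\|\ge2^{-dq}\|Q\|,\qquad\|A(PQ)\|\le\gamma e^{Cq}\|Q\|.$$

The first inequality holds because Mahler measure is multiplicative and, for a polynomial of degree at most $s$ in each variable, lies between $2^{-ds}$ and 1 times the coefficient norm [Mahler (1962)]. It follows that at least $\binom{q-l+d}{d}\ge c_\varepsilon m$ singular values of $A$ are at most $\gamma e^{Cq}$. All are at most $e^{Cq}$, so (A.2) forces $\gamma\ge e^{-C_\varepsilon q}$. Thus every $P$ of total degree at most $l$ satisfies

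$$\max_R|P|\le e^{C_\varepsilon q}\max_{j\le m}|P(t_j)|. \tag{A.3}$$

Finally, let $\|g\|_{\mathscr H}\le1$ with $g=0$ at the sites, and let $P$ be its Taylor polynomial of degree $l$ at 0. On a fixed real ball containing $R$ and the support of $\mu$,

$$|g-P|\le\frac{C^{l+1}}{(l+1)!}\left\{\int|\omega|^{2l+2}f(\omega)\,d\omega\right\}^{1/2}\le e^{Cq}\,l^{-(1-1/\beta)l}.$$

The same quantity bounds $|P(t_j)|$. By (A.3),

$$\log\max_R\sigma_n\le-(1-1/\beta)\,l\log l+C_\varepsilon q.$$

Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves (A.1). □
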